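# Unbiased pre-computation for Gibbs random fields: how many draws per grid point?

Claude

*Autonomous unpublished manuscript*

## Abstract

Pre-computing Metropolis algorithms estimate every ratio of normalizing constants of a Gibbs random field from one table of sufficient statistics, simulated offline on a grid. Boland, Friel and Maire regard the bias of such estimators as unavoidable. We show that it is unavoidable on a deterministic grid but can be removed by shifting the grid at random, and we determine how many draws this takes.

For a $d$-dimensional parameter in a compact set, $n$ exact draws per grid point give positive unbiased estimators of all ratios, with finite $r$-th moment, whenever $n>1+d(1-1/r)$. When this inequality fails, no design of bounded size with at most $n$ draws in any small ball gives unbiased estimators with that moment, even if it is adaptive. This converse concerns procedures that see the model only through simulated statistics. It assumes that the range of the statistic contains three-term progressions from one point in $d$ independent directions.

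For the same procedures, the bias of the Markov chain cannot be removed when the range contains a long enough progression starting at the observed statistic. With $N$ pre-computed draws, its smallest worst-case value then lies between $e^{-CN}$ and $e^{-cN}$ for large $N$.

## 1 Introduction

Gibbs random fields (GRFs), such as the autologistic and exponential random graph models, have a likelihood whose normalizing constant $Z(\theta)$ is too expensive to evaluate. A Metropolis–Hastings move from $\theta$ to $\theta'$ needs the ratio $Z(\theta)/Z(\theta')$. The algorithms of Møller et al. (2006) and Murray et al. (2006) avoid it by simulating a new field at every proposed $\theta'$.

Boland, Friel and Maire (2017), hereafter BFM, move all this simulation offline. They draw $n$ fields at each point of a grid of mesh $\varepsilon$, store the sufficient statistics, and estimate every ratio from the resulting table. Their analysis, which builds on Alquier et al. (2016), involves two kinds of bias:

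- **Bias of the estimators.** Their One Pivot, Direct Path and Full Path estimators are biased. In their Section 2.4 and their conclusion, they state without proof that this must happen when only pre-computed data are used.
- **Bias of the chain.** The law of the chain does not converge to the posterior. Their Corollary 1 bounds the discrepancy by a term in $n^{-1/2}$ and a term in $\varepsilon^{1/2}$.

This paper determines how far each can be reduced.

The first can be reduced to zero. A deterministic grid does force a bias, which we quantify. But a random shift of the grid, together with a change to one factor of the Full Path estimator, gives a positive estimator that is exactly unbiased at every pair $(\theta,\theta')$. Two draws per grid point suffice for unbiasedness, $\lfloor d/2\rfloor+2$ for finite variance, and $d+1$ for boundedness. Our main result is that, under a mild condition on the range of the statistic, none of these numbers can be lowered by any design of bounded size.

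The second can be made exponentially small in the total number of draws. When the range of the statistic is rich enough, it cannot be made smaller. All our lower bounds concern procedures that, like those of BFM, learn about the model only from simulated sufficient statistics.

The unbiased estimators of $1/Z(\theta')$ that we know of either simulate at $\theta'$ itself, as in Møller et al. (2006), or use an unbounded random number of draws. The latter include randomly truncated series (Booth, 2007; Lyne et al., 2015; Chopin et al., 2024) and couplings (Wei and Murray, 2017; Deligiannidis et al., 2024). Jacob and Thiery (2015) study when such estimators can be nonnegative. Neither approach can be run from a bounded table built before $\theta'$ is known.

Later work on pre-computation improves the interpolation or the grid (Park and Haran, 2020; Bazahica et al., 2026), or estimates all ratios to a given accuracy when $d=1$ (Harris and Kolmogorov, 2020). To our knowledge, it does not address exact unbiasedness.

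Our estimator combines three known ideas: the geometric series for a reciprocal, the random shift of Cranley and Patterson (1976), and the integration of a derivative at a random point, as in path sampling (Gelman and Meng, 1998). The identity behind it is a form of Sobolev's integral representation (Brenner and Scott, 2008, Chapter 4). The lower bounds come from continuing the estimator's expectation to complex densities of states.

Section 2 treats deterministic grids and constructs the unbiased estimator. Section 3 gives the matching lower bound and then turns to the chain. Section 4 concludes, and the proofs are in the Appendix.

## 2 Unbiased pre-computing estimators

### 2.1 Preliminary notation

Let $\Theta\subset\mathbb R^d$ be compact with non-empty interior, and let $p$ be a prior density on $\Theta$. The likelihood of the observation $y$ is $q_\theta(y)/Z(\theta)$, where $q_\theta(y)=\exp\{\theta^Ts(y)\}$. The statistic $s$ has a finite range $\mathcal S\subset\mathbb R^d$. If $w_a$ is the number of configurations with statistic $a$, then
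$$
Z(\theta)=Z_w(\theta)=\sum_{a\in\mathcal S}w_ae^{\theta^Ta},\qquad \pi(\theta)=\pi_w(\theta)\propto \frac{p(\theta)q_\theta(y)}{Z_w(\theta)}.
$$
A *draw at* $t$ is the statistic $S$ of an exact simulation with parameter $t$, so that $\mathbb P(S=a)=w_ae^{t^Ta}/Z_w(t)$.

A procedure may know $\Theta$, $p$, $s(y)$ and $\mathcal S$, but not the density of states $w$. Some such restriction is needed, since knowledge of $w$ makes simulation unnecessary. We let $w$ range over $(0,\infty)^{\mathcal S}$. Restricting to integer $w$ would change nothing, because the expectations and ratios below are scale invariant and continuous in $w$.

A *pre-computation of size $N$* is a table $\mathfrak U=(\xi,t_1,S_1,\dots,t_N,S_N)$ in which:

- $\xi$ is a random seed, containing all the auxiliary randomness;
- $t_i$ is a measurable function of $(\xi,S_1,\dots,S_{i-1})$, with values in an arbitrary fixed compact set $D\supset\Theta$;
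- $S_i$ is a fresh draw at $t_i$.

Random and adaptive designs are thus allowed, but the table may not depend on the pair $(\theta,\theta')$ at which it will be used.

The table has *multiplicity at most $n$* if, for some $\eta>0$, almost surely no open ball of radius $\eta$ contains more than $n$ of the $t_i$, counted with repetition. A regular grid with $n$ draws per point has multiplicity $n$. A table of size $N$ always has multiplicity at most $N$. A scheme that sometimes stops before $N$ draws can be padded with draws at distant, well separated points.

An estimator $T=T(\theta,\theta',\mathfrak U)$ is *unbiased at* $(\theta,\theta')$ if it is integrable and $\mathbb E_wT=Z_w(\theta)/Z_w(\theta')$ for every $w$. We write $\|\mu-\nu\|$ for total variation distance and $|\cdot|$ for the Euclidean norm. The letters $c,C$ denote positive constants that may change from line to line.

### 2.2 Deterministic grids

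For a deterministic grid, the assertion of BFM is correct. The next result is a quantitative relative of the classical fact that the reciprocal of a binomial parameter has no unbiased estimator.

**Proposition 1.** *Let $t_1,\dots,t_N$ be deterministic, put $t_0=\theta$, and let $v$ be the difference of two points of $\mathcal S$. Every integrable estimator satisfies*
$$
\sup_w\left|\frac{Z_w(\theta')}{Z_w(\theta)}\,\mathbb E_wT-1\right|\ \ge\ \prod_{i=0}^N\tanh\frac{|v^T(\theta'-t_i)|}{4}. \tag{1}
$$
*If $d=1$, $v=\max\mathcal S-\min\mathcal S$, and there are $n$ draws at each of $M$ points, some estimator attains this bound up to a factor $2^{M+1}$.*

The right side vanishes when $\theta'$ is a grid point and is positive for almost every $\theta'$ if $v\neq0$. A continuously distributed grid misses any given $\theta'$ with probability one, so randomization might seem useless. The following example shows otherwise.

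**Example 1.** Let $d=1$ and $\Theta=[0,1]$. Take $t$ uniform on $[0,1]$ and two draws $S_1,S_2$ at $t$. Then
$$
T=e^{(\theta-t)S_2}\left\{1+(\mathbf 1_{t>\theta'}-t)S_1\right\}
$$
is unbiased at every $(\theta,\theta')\in\Theta^2$.

*Proof.* Put $F(t)=Z(\theta)/Z(t)$. Given $t$, the first factor has mean $F(t)$ and $S_1$ has mean $-F'(t)/F(t)$. Hence
$$
\mathbb ET=\int_0^1\{tF(t)\}'\,dt-\int_{\theta'}^1F'(t)\,dt=F(\theta').\qquad\square
$$

### 2.3 Estimators on a randomly shifted grid

Let $Q$ be a convex body with $0$ in its interior. Suppose that the offset $h=t-\theta'$ of a simulation point $t$ is uniform on $Q$. Define
$$
\tau=\min\{x\ge0:h\in xQ\},\qquad b(h)=\min_{a\in\mathcal S}h^Ta.
$$
From $m\ge1$ draws $S_1,\dots,S_m$ at $t$, form $W_k=h^TS_k-b(h)$ and $Y_k=1-e^{-W_k}$, and set
$$
\Gamma=e^{b(h)}\left\{1+\sum_{j=1}^{m-1}Y_1\cdots Y_j+\frac md\,(\tau^{-d}-1)\,Y_1\cdots Y_{m-1}W_m\right\}, \tag{2}
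$$
with $\Gamma=1$ if $h=0$. The first $m$ terms are a truncated geometric series for $Z(t)/Z(\theta')$. The last term cancels the truncation error on average over $t$.

**Lemma 2.** *We have $\mathbb E\{\Gamma/Z(t)\}=1/Z(\theta')$. Moreover, with $\kappa=\max\{v^T(a-a'):v\in Q,\ a,a'\in\mathcal S\}$,*
$$
0\le e^{-b(h)}\Gamma-1\le\sum_{j=1}^{m-1}\kappa^j+\frac md\,\kappa^m\tau^{m-d}. \tag{3}
$$

The Full Path estimator of BFM is a quotient $\Psi/\Phi$. Here $\Psi$ estimates $Z(\theta)/Z(t)$, $\Phi=n^{-1}\sum_k e^{(\theta'-t)^TS_k}$ estimates $Z(\theta')/Z(t)$, and $t$ is the grid point nearest to $\theta'$. We replace $1/\Phi$ by $\Gamma$.

> **Algorithm 1: Unbiased Full Path estimator.** Inputs: a mesh $\varepsilon$ and integers $1\le m<n$.
>
> *Pre-computing.*
> 1. Draw $\xi$ uniformly on $[0,1)^d$.
> 2. Take the grid $\varepsilon(\xi+j)$, where $j$ ranges over a fixed box of $M$ points of $\mathbb Z^d$, large enough that the grid cells always cover $\Theta$.
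> 3. Store $n$ draws at each grid point.
>
> *Evaluation at $(\theta,\theta')$.*
> 1. By a fixed rule, choose a shortest lattice path $\dot\theta_1,\dots,\dot\theta_J=t$ from the grid point nearest to $\theta$ to the one nearest to $\theta'$. Put $\dot\theta_0=\theta$.
> 2. For $1\le j\le J$, let $R_j$ be the average of $\exp\{(\dot\theta_{j-1}-\dot\theta_j)^TS\}$ over the draws at $\dot\theta_j$. For $j=J$, use only the last $n-m$ draws.
> 3. Compute $\Gamma$ from the first $m$ draws at $t$, with $Q=[-\varepsilon/2,\varepsilon/2]^d$.
> 4. Return $\hat\rho(\theta,\theta')=R_1\cdots R_J\,\Gamma$.

A grid aligned with a pilot estimate of the Hessian, as in BFM, is handled by a linear change of parameter.

**Theorem 3.** *For every $\mathcal S$, every $\varepsilon>0$ and every $(\theta,\theta')\in\Theta^2$, the estimator $\hat\rho$ is positive and unbiased.*

- *For $1\le r<\infty$, it has a finite $r$-th moment if $m>d(1-1/r)$.*
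- *If $m\ge d$, it lies between two positive constants that depend only on $\Theta,\mathcal S,\varepsilon$ and $m$.*

*The same holds with a single simulation point $t$, uniform on a fixed cube containing $\Theta$ in its interior. In that case $J=1$, $Q$ is the cube translated by $-\theta'$, and the constants depend on the cube in place of $\varepsilon$.*

On a fine grid, removing the bias costs nothing to first order.

**Proposition 4.** *Suppose that $\mathcal S$ affinely spans $\mathbb R^d$. Fix $w$, $\theta\ne\theta'$ and $d/2<m<n$. As $\varepsilon\to0$, the mean squared errors of $\hat\rho$ and of the Full Path estimator on the same table are both of exact order $\varepsilon$, and their ratio is $1+O(\sqrt\varepsilon)$.*

The order $\varepsilon$ is larger than the one displayed in Proposition 2 of BFM, whose proof uses a variance in place of a standard deviation. We do not use that proposition.

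## 3 Limits of pre-computation

### 3.1 The number of draws per grid point

We make the following assumption on the range of the statistic.

- **(S1)** There are $a_0\in\mathcal S$ and linearly independent $v_1,\dots,v_d$ such that $a_0+v_j$ and $a_0+2v_j$ belong to $\mathcal S$ for every $j$.

**Theorem 5.** *Assume (S1), let $1\le r<\infty$, and let*
$$
n\le1+d(1-1/r).
$$
*Consider any pre-computation of finite size $N$ and multiplicity at most $n$. For Lebesgue-almost every $\theta'\in\Theta$ and every $\theta\in\Theta\setminus\{\theta'\}$, no estimator that is unbiased at $(\theta,\theta')$ has a finite $r$-th moment, under any $w$.*

The estimator may be signed and may use the whole table, and $N$ may be arbitrarily large. In particular, refining the grid cannot make up for one missing draw per point.

Now take $m=n-1$ in Theorem 3 and $r=1,2,d$ in Theorem 5.

**Corollary 1.** *Assume (S1). The least multiplicity of a pre-computation from which all ratios can be estimated without bias is given below. The least total size is the same number.*

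| Requirement on the estimators | Least number of draws |
|---|---|
| integrable | $2$ |
| finite variance | $\lfloor d/2\rfloor+2$ |
| bounded | $d+1$ |

For two-parameter models such as those in the experiments of BFM, one draw per grid point therefore forces a bias. Two draws remove it only at the price of infinite variance, and three give a bounded positive estimator.

The threshold has a simple interpretation. From $n$ draws at $t$ one can estimate without bias the derivatives of $Z(\theta)/Z(\cdot)$ at $t$ up to order $n-1$. Let $r'$ be conjugate to $r$. Recovering a point value by integrating these derivatives against an $L^r$ kernel corresponds to the Sobolev embedding of $W^{n-1,r'}$ into the continuous functions, which for $1<r'<\infty$ requires $n-1>d/r'$. Theorem 5 shows that nothing more is gained from the analyticity of $Z$, from reweighting distant draws, or from adaptivity.

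### 3.2 The bias of the pre-computing Metropolis algorithm

Suppose that, given the table, the chain converges to a law $\pi_{\mathfrak U}$. The unconditional law $\bar\pi_i$ of its $i$-th state then converges to $\mathbb E\pi_{\mathfrak U}$. We read Corollary 1 of BFM as a bound on
$$
\lim_{i\to\infty}\|\bar\pi_i-\pi\|=\|\mathbb E\pi_{\mathfrak U}-\pi\|.
$$
An unbiased likelihood estimate does not make this quantity vanish, because $\pi_{\mathfrak U}$ has to be normalized.

To reduce it, fix $\varepsilon$ and $\theta_*\in\Theta$. Run the pre-computing step of Algorithm 1 independently $K\ge3$ times, with $m=d$ and $n=d+1$, so that $N=K(d+1)M$. Let $\hat\rho_k$ be the estimator from the $k$-th table. By Theorem 3, there are known constants $0<l\le L$ with $l\le q_\theta(y)\hat\rho_k(\theta_*,\theta)\le L$. Define
$$
g_k(\theta)=\frac{p(\theta)q_\theta(y)\hat\rho_k(\theta_*,\theta)}{L},\qquad A_k=\int_\Theta g_k,\qquad \omega_k=\int_0^1\prod_{j\ne k}(1-xA_j)\,dx,
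$$
and
$$
\pi_{\mathfrak U}\propto\sum_{k=1}^K\omega_kg_k. \tag{4}
$$
The weights come from averaging a rejection sampler over the order of the $K$ tables, in the spirit of Casella and Robert (1996). They require integrals of known functions but no further simulation of the field.

Suppose that the prior and proposal densities are bounded above and away from zero, as in assumptions (A1) and (A2) of BFM. Then the Metropolis–Hastings chain with target (4) satisfies Doeblin's condition, and so converges to $\pi_{\mathfrak U}$.

**Theorem 6.**

*(a) There are $c,C>0$, depending only on $\Theta$, $\mathcal S$ and the grid, such that (4) satisfies, for every $w$,*
$$
\|\mathbb E\pi_{\mathfrak U}-\pi\|\le e^{-cN}\qquad\text{and}\qquad \mathbb E\|\pi_{\mathfrak U}-\pi\|\le CN^{-1/2}.
$$

*(b) For every prior density $p$ and every $v\neq0$, there is an integer $k$ with the following property. Suppose that $s(y)+jv\in\mathcal S$ for $0\le j\le k$. Then there is $C=C(p,v,\mathcal S,D)$ such that every $\Theta$-valued output $\tilde\theta$ computed from a pre-computation of size $N\ge1$ satisfies*
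$$
\sup_w\|\mathbb P_w(\tilde\theta\in\cdot\,)-\pi_w\|\ge e^{-CN}.
$$

The second bound in (a) shows that the small bias is obtained while the error given the table keeps the usual Monte Carlo rate. Part (b) applies to any state of any chain driven by the table, and to a draw from its limit law. Since the design may be adaptive, it also rules out an exact posterior sampler that uses a bounded number of simulations in $D$.

## 4 Conclusion

Pre-computation does not force a bias on estimators of $Z(\theta)/Z(\theta')$. A random shift removes it, and under (S1) the number of draws needed per grid point is given exactly by a Sobolev exponent. Under the assumption of Theorem 6(b), normalizing the posterior does force a bias, whose optimal decay is exponential in the size of the table.

These results have three limitations. They assume exact draws. The lower bounds do not cover methods that exploit the structure of a particular field. Finally, the constants in Theorem 6 are not matched, and those in part (a) can deteriorate exponentially with the range of the statistic. Finding the best exponent as a function of that range remains open.

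## References

Alquier, P., Friel, N., Everitt, R. and Boland, A. (2016). Noisy Monte Carlo: convergence of Markov chains with approximate transition kernels. *Statistics and Computing* 26, 29–47.

Bazahica, L., Avalos-Pacheco, A., Moores, M. and Roininen, L. (2026). Efficient amortized Bayesian inference for Markov random fields via gradient-informed grid selection. arXiv:2603.29436.

Boland, A., Friel, N. and Maire, F. (2017). Efficient MCMC for Gibbs random fields using pre-computation. arXiv:1710.04093.

Booth, T. E. (2007). Unbiased Monte Carlo estimation of the reciprocal of an integral. *Nuclear Science and Engineering* 156, 403–407.

Brenner, S. C. and Scott, L. R. (2008). *The Mathematical Theory of Finite Element Methods*, 3rd ed. Springer.

Casella, G. and Robert, C. P. (1996). Rao-Blackwellisation of sampling schemes. *Biometrika* 83, 81–94.

Chopin, N., Crucinio, F. R. and Singh, S. S. (2024). Towards a turnkey approach to unbiased Monte Carlo estimation of smooth functions of expectations. arXiv:2403.20313.

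Cranley, R. and Patterson, T. N. L. (1976). Randomization of number theoretic methods for multiple integration. *SIAM Journal on Numerical Analysis* 13, 904–914.

Deligiannidis, G., Jacob, P. E., Khribch, E. M. and Wang, G. (2024). On importance sampling and independent Metropolis–Hastings with an unbounded weight function. arXiv:2411.09514.

Gelman, A. and Meng, X.-L. (1998). Simulating normalizing constants: from importance sampling to bridge sampling to path sampling. *Statistical Science* 13, 163–185.

Harris, D. G. and Kolmogorov, V. (2020). Parameter estimation for Gibbs distributions. arXiv:2007.10824.

Jacob, P. E. and Thiery, A. H. (2015). On nonnegative unbiased estimators. *Annals of Statistics* 43, 769–784.

Lyne, A.-M., Girolami, M., Atchadé, Y., Strathmann, H. and Simpson, D. (2015). On Russian roulette estimates for Bayesian inference with doubly-intractable likelihoods. *Statistical Science* 30, 443–467.

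Møller, J., Pettitt, A. N., Reeves, R. and Berthelsen, K. K. (2006). An efficient Markov chain Monte Carlo method for distributions with intractable normalising constants. *Biometrika* 93, 451–458.

Murray, I., Ghahramani, Z. and MacKay, D. (2006). MCMC for doubly-intractable distributions. *Proceedings of UAI*.

Park, J. and Haran, M. (2020). A function emulation approach for doubly intractable distributions. *Journal of Computational and Graphical Statistics* 29, 66–77.

Ransford, T. (1995). *Potential Theory in the Complex Plane*. Cambridge University Press.

Wei, C. and Murray, I. (2017). Markov chain truncation for doubly-intractable inference. *Proceedings of AISTATS*.

## Appendix

### Bias and moments of the estimators

**Proof of Proposition 1.** Write $v=a_1-a_0$, and assume $v\ne0$. The mean $\mathbb E_wT$ is a homogeneous polynomial of degree $N$ in $w$ divided by $\prod_{i=1}^NZ_w(t_i)$. By continuity, we may take $w_{a_0}=1$, $w_{a_1}=x\ge0$ and all other weights zero.

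Put $\gamma_i=e^{-v^Tt_i/2}$ and $\gamma=e^{-v^T\theta'/2}$. We may assume that $\gamma\ne\gamma_i$ for all $i$, since otherwise (1) is trivial. As a function of $x$, $Z(t_i)$ is proportional to $x+\gamma_i^2$. The relative bias is therefore, up to sign,
$$
B(x)=1-\frac{(x+\gamma^2)P(x)}{\prod_{i=0}^N(x+\gamma_i^2)},\qquad \deg P\le N.
$$
The rational function
$$
F(\zeta)=B(-\zeta^2)\prod_{i=0}^N\frac{\zeta-\gamma_i}{\zeta+\gamma_i}
$$
has no pole in the closed right half-plane and is bounded at infinity. On the imaginary axis, $|F(\zeta)|=|B(|\zeta|^2)|$. Since $B(-\gamma^2)=1$, the maximum principle gives
$$
\sup_{x\ge0}|B(x)|\ge|F(\gamma)|=\prod_{i=0}^N\frac{|\gamma-\gamma_i|}{\gamma+\gamma_i},
$$
which is (1).

For the second claim, relabel the grid points as $t_1,\dots,t_M$ and put $x_j=Z(\theta')/Z(t_j)$ for $0\le j\le M$. Then $x_j$ lies in a known positive interval whose endpoints have ratio $e^{\Delta_j}$, where $\Delta_j=|v(\theta'-t_j)|$. Let $P_j$ be the Chebyshev polynomial of that interval, normalized by $P_j(0)=1$. Take it of degree $n$ for $j\ge1$ and of degree $1$ for $j=0$. (If $\Delta_j=0$, take $P_j(x)=1-x$.) The standard Chebyshev bound is $|P_j(x_j)|\le2\tanh^{\deg P_j}(\Delta_j/4)$.

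It suffices to estimate $\{1-\prod_jP_j(x_j)\}/x_0$ without bias. Each monomial in the numerator either contains $x_0$, which cancels, or contains some other $x_j$, for which $x_j/x_0=Z(\theta)/Z(t_j)$. Each resulting term is thus a product containing at most $n$ ratios $Z(\cdot)/Z(t_j)$ for each $j\ge1$. Estimate each such ratio by importance sampling from a separate draw at $t_j$. $\square$

**Proof of Lemma 2.** Write $h=\tau v$ with $v\in\partial Q$. Since $h$ is uniform on $Q$, the variable $\tau$ has density $d\,\tau^{d-1}$ on $(0,1)$ and is independent of $v$. Also $b(h)=\tau b(v)$. We have $0\le Y_k\le W_k\le\tau\kappa$. This gives (3), and shows that $\Gamma$ is integrable.

Fix $v$ and put
$$
\varphi(\tau)=e^{\tau b(v)}\frac{Z(\theta')}{Z(\theta'+\tau v)},\qquad G=(1-\varphi)^m.
$$
Given $h$, the draws are independent, with $\mathbb E(Y_k\mid h)=1-\varphi$. Since $\nabla\log Z(t)$ is the mean of a draw at $t$, we also have $\mathbb E(W_k\mid h)=-\tau\varphi'/\varphi$. Therefore
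$$
\begin{aligned}
\frac{Z(\theta')}{Z(t)}\,\mathbb E(\Gamma\mid h)&=\varphi\sum_{j=0}^{m-1}(1-\varphi)^j-\frac md(\tau^{-d}-1)(1-\varphi)^{m-1}\tau\varphi'\\
&=1-G+\frac\tau d(\tau^{-d}-1)G'.
\end{aligned}
$$
After multiplication by the density $d\,\tau^{d-1}$, the right side is the derivative of $\tau^d+(1-\tau^d)G(\tau)$. Its integral over $(0,1)$ is $1-G(0)=1$. $\square$

**Proof of Theorem 3.** For each fixed $\theta'$, the offset $t-\theta'$ is uniform on $Q$. Given the grid, $R_1,\dots,R_J$ and $\Gamma$ use disjoint draws, and $R_j$ has mean $Z(\dot\theta_{j-1})/Z(\dot\theta_j)$. The product of these means telescopes, so Lemma 2 gives
$$
\mathbb E\hat\rho=Z(\theta)\,\mathbb E\{\Gamma/Z(t)\}=Z(\theta)/Z(\theta').
$$
The total $\ell^1$-length of the path is at most $\|\theta-\theta'\|_1+2d\varepsilon$. Hence $R_1\cdots R_J$ lies between positive constants that do not depend on $w$. The remaining claims follow from (3), because $\mathbb E\tau^{r(m-d)}<\infty$ when $r(d-m)<d$. The proof for a single point is the same. $\square$

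**Proof of Proposition 4.** Let $\Pi=R_1\cdots R_{J-1}$. This factor is common to both estimators and is bounded uniformly for $\varepsilon\le1$. Their remaining factors are $1+O(\varepsilon)$. For $\Gamma$, this holds in $L^2$ by (3), since $\kappa=O(\varepsilon)$ and $m>d/2$. For the other factors it holds surely. Both estimators are therefore within $O(\varepsilon)$ of $\Pi$ in $L^2$.

Given the grid, $\Pi$ has mean $Z(\theta)/Z(\theta')+O(\varepsilon)$ and relative variance $\prod_{j<J}(1+\sigma_j^2)-1$, where $\sigma_j^2$ is the relative variance of $R_j$. Each coordinate of a draw has variance bounded above and away from zero on compact parameter sets. Thus $\sigma_1^2\le C\varepsilon^2$, and $c\varepsilon^2\le\sigma_j^2\le C\varepsilon^2$ for $j\ge2$. Since $J$ is of order $1/\varepsilon$, the $L^2$ error of $\Pi$ is of exact order $\sqrt\varepsilon$. The triangle inequality completes the proof. $\square$

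### Lower bound on the number of draws

We need two lemmas. Let $\mathbb P_1$, $\mathbb E_1$ and $Z_1$ correspond to $w\equiv1$. On the open set
$$
\Omega=\{w\in\mathbb C^{\mathcal S}:Z_w\text{ has no zero on }D\},
$$
define
$$
\Lambda_w=\prod_{i=1}^N w_{S_i}\frac{Z_1(t_i)}{Z_w(t_i)}.
$$

**Lemma 7.**

1. *For nonzero $w\in[0,\infty)^{\mathcal S}$, we have $d\mathbb P_w/d\mathbb P_1=\Lambda_w$.*
2. *On each compact subset of $\Omega$, $|\Lambda_w|\le C^N$, where $C$ depends only on that subset, $\mathcal S$ and $D$.*
3. *If $T\in L^1(\mathbb P_1)$, then $w\mapsto\mathbb E_1(T\Lambda_w)$ is holomorphic on $\Omega$.*
4. *The space $L^r(\mathbb P_w)$ is the same for all positive $w$.*

*Proof.* The law of the seed and the rule for choosing $t_i$ do not depend on $w$. The likelihood ratio is thus the product of the conditional likelihood ratios of the draws, which gives the first claim. The second follows from compactness of $D$. For each table, $\Lambda_w$ is holomorphic in $w$, so the third follows from the second by dominated convergence and Morera's theorem. For positive $w$, $\Lambda_w$ is also bounded away from zero, which gives the fourth. $\square$

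**Lemma 8.** *Let $k\ge1$. Let $g$ be smooth and supported in the unit ball of $\mathbb R^d$, with all derivatives of order at most $k$ bounded by $C_0$. For every $\beta>0$ and $h\in\mathbb R^d$,*
$$
\left|\int\frac{g(u)\,du}{(\beta+\mathrm i\,u^Th)^k}\right|\le\frac{C(d,k)\,C_0}{(\beta+|h|)^k}.
$$

*Proof.* If $|h|\le\beta$, use $|\beta+\mathrm iu^Th|\ge\beta$. Otherwise, rotate so that $u^Th=|h|u_1$, and put $x=\beta/|h|<1$. The integrand is then a constant depending on $k$ times
$$
|h|^{-k}g(u)\,\partial_{u_1}^k\log(x+\mathrm iu_1).
$$
Integrate by parts $k$ times. On the unit ball, $|\log(x+\mathrm iu_1)|\le2+\big|\log|u_1|\big|$, which is integrable. $\square$

**Proof of Theorem 5.** Translating the statistic multiplies the ratio by a known constant, so assume $a_0=0$. Put
$$
z(t)=(e^{t^Tv_1},\dots,e^{t^Tv_d}).
$$
This map is a diffeomorphism of $\mathbb R^d$ onto the positive orthant, and it is bi-Lipschitz on $D$. Constants below are deterministic. They may depend on the pre-computation and on $\theta'$, but not on the parameter $\delta$ introduced in Step 2.

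*Step 1: choice of $\theta'$.* For each non-empty $I\subset\{1,\dots,N\}$, let $\lambda^I$ be uniform on the probability simplex indexed by $I$, independently of the table. Put
$$
\bar z_I=\sum_{i\in I}\lambda_i^Iz(t_i).
$$
The sum over $I$ of the laws of $\bar z_I$ under $\mathbb P_1$ is a finite measure on $\mathbb R^d$. Its Hardy–Littlewood maximal function is therefore finite almost everywhere. Hence, for almost every $\theta'$, the bounded random variable $R=\min_I|\bar z_I-z(\theta')|$ satisfies
$$
\mathbb P_1(R\le x)\le Cx^d\qquad\text{for all }x>0. \tag{5}
$$
Fix such a $\theta'$ and any $\theta\ne\theta'$. Suppose that $T$ is unbiased at $(\theta,\theta')$ and has a finite $r$-th moment under some $w$. By Lemma 7, $T\in L^r(\mathbb P_1)$.

*Step 2: complex densities of states.* For positive $w$, we have
$$
\mathbb E_1(T\Lambda_w)=Z_w(\theta)/Z_w(\theta'). \tag{6}
$$
Both sides are holomorphic on the convex open set $\{w:\operatorname{Re}Z_w>0\text{ on }D\}$, which contains the positive orthant. By the identity theorem, (6) holds on this whole set.

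Write $h(t)=z(t)-z(\theta')$. For $0<\delta\le1$ and $u\in\mathbb R^d$, consider
$$
Z_{\delta,u}(t)=\delta+|h(t)|^2+\mathrm i\,u^Th(t).
$$
This is a linear combination of the functions $1$, $e^{t^Tv_j}$ and $e^{2t^Tv_j}$. By (S1), it equals $Z_w$ for a complex vector $w(\delta,u)$ that is affine in $(\delta,u)$. Its real part is positive, and $Z_{\delta,u}(\theta')=\delta$.

Let $\chi$ be a smooth even probability density supported in the unit ball. Multiply (6) by $\delta\chi(u)$ and integrate over $u$. Fubini's theorem applies by Lemma 7, and gives
$$
\delta+|h(\theta)|^2=\delta\,\mathbb E_1(TH_\delta),\qquad H_\delta=\int\chi(u)\Lambda_{w(\delta,u)}\,du. \tag{7}
$$

*Step 3: a bound on $H_\delta$.* Fix a table, and let $I=\{i:|t_i-\theta'|<\eta\}$. Almost surely, $k=|I|\le n$. For $i\notin I$, we have $|Z_{\delta,u}(t_i)|\ge|h(t_i)|^2\ge c$. Hence
$$
\chi(u)\Lambda_{w(\delta,u)}=\frac{g(u)}{\prod_{i\in I}Z_{\delta,u}(t_i)},
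$$
where $g$ is smooth, is supported in the unit ball, and has derivatives of order at most $n$ bounded by a constant.

If $k=0$, then $|H_\delta|\le C$. If $k\ge1$, we use Feynman's identity: for complex numbers $X_i$ with positive real parts,
$$
\prod_{i\in I}X_i^{-1}=\mathbb E_\lambda\Big(\sum_{i\in I}\lambda_i^IX_i\Big)^{-k}.
$$
In our case,
$$
\sum_{i\in I}\lambda^I_iZ_{\delta,u}(t_i)=\beta+\mathrm i\,u^T\{\bar z_I-z(\theta')\},\qquad \beta=\delta+\sum_{i\in I}\lambda_i^I|h(t_i)|^2\ge\delta.
$$
Lemma 8 then gives $|H_\delta|\le C\,\mathbb E_\lambda(\delta+R)^{-k}$. Since $\delta+R$ is bounded and $k\le n$, in all cases $|H_\delta|\le C\,\mathbb E_\lambda(\delta+R)^{-n}$. Substituting into (7), with $\mathbb E_1$ now also averaging over the $\lambda^I$, we obtain
$$
|h(\theta)|^2\le C\,\mathbb E_1(|T|V_\delta),\qquad V_\delta=\delta(\delta+R)^{-n}. \tag{8}
$$

*Step 4: the limit $\delta\to0$.* Let $r'$ be conjugate to $r$. We claim that $\|V_\delta\|_{r'}\le C$. If $r=1$, then $n=1$ and $V_\delta\le1$. If $r>1$, the hypothesis reads $n\le1+d/r'$, so
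$$
V_\delta^{r'}\le C\delta^{r'}(\delta+R)^{-r'-d}.
$$
Split according to $2^j\delta\le\delta+R<2^{j+1}\delta$ and use (5):
$$
\mathbb E_1V_\delta^{r'}\le C\sum_{j\ge0}\delta^{r'}(2^j\delta)^{-r'-d}(2^{j+1}\delta)^d\le C\sum_{j\ge0}2^{-jr'}.
$$
This proves the claim. For every $x>0$, Hölder's inequality now gives
$$
\mathbb E_1(|T|V_\delta)\le\delta x^{-n}\,\mathbb E_1|T|+C\,\|T\mathbf 1_{R\le x}\|_r.
$$
Let $\delta\to0$ and then $x\to0$. The last term tends to zero by dominated convergence, since $r<\infty$ and $R>0$ almost surely. By (8), $h(\theta)=0$, which contradicts $\theta\ne\theta'$. $\square$

### Bias of the chain

**Proof of Theorem 6(a).** Put $\alpha=l/L$, so that $\alpha\le A_k\le1$. By Theorem 3, $\mathbb Eg_k=\bar A\pi$, where $\bar A=\mathbb EA_k\ge\alpha$.

Let $g=\sum_k\omega_kg_k$. Differentiating $\prod_j(1-xA_j)$ in $x$ shows that
$$
\int_\Theta g=\sum_kA_k\omega_k=1-\prod_j(1-A_j)\le1.
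$$
Thus $\pi_{\mathfrak U}\ge g$. Since $\omega_k$ is independent of $g_k$,
$$
\mathbb E\pi_{\mathfrak U}\ge\mathbb Eg=K\bar A\,\pi\int_0^1(1-x\bar A)^{K-1}dx=\{1-(1-\bar A)^K\}\,\pi.
$$
Hence $\|\mathbb E\pi_{\mathfrak U}-\pi\|\le(1-\alpha)^K\le e^{-\alpha K}$, which is the first bound.

For the second bound, note that $\omega_k\ge\int_0^1(1-x)^{K-1}dx=1/K$. For $k\neq1$,
$$
|\omega_k-\omega_1|=|A_k-A_1|\int_0^1x\prod_{j\ne1,k}(1-xA_j)\,dx\le\frac1{\alpha^2(K-2)^2}.
$$
So $\omega_k/\omega_1=1+O(1/K)$ uniformly. The function $f=g/(K\omega_1)$ is therefore within $O(1/K)$ of $K^{-1}\sum_kg_k$ in $L^1(\Theta)$. The $g_k$ are independent, with mean $\bar A\pi$ and $0\le g_k\le p$. Consequently,
$$
\mathbb E\int_\Theta|f-\bar A\pi|\le K^{-1/2}+O(1/K).
$$
Finally, $\pi_{\mathfrak U}=f/\int f$, so $\|\pi_{\mathfrak U}-\pi\|\le\bar A^{-1}\int|f-\bar A\pi|$. $\square$

**Proof of Theorem 6(b).** Translate the statistic so that $s(y)=0$, and write $z=e^{\theta^Tv}$. Let $w(\zeta)$ put weight $\binom kj\zeta^j$ on $jv$ for $0\le j\le k$, and zero weight elsewhere. Then
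$$
Z_{w(\zeta)}(\theta)=(1+\zeta z)^k.
$$
For $\zeta>0$, this is an Erdős–Rényi model with $k$ dyads and an unknown offset. Its marginal likelihood is
$$
m_k(\zeta)=\int_\Theta p(\theta)(1+\zeta z)^{-k}d\theta.
$$
On the slit plane $\mathcal G=\mathbb C\setminus(-\infty,0]$, the function $m_k$ is holomorphic and $w(\zeta)\in\Omega$.

*Step 1: for large $k$, $m_k$ has a zero in $\mathcal G$.* The function $\ell(\zeta)=\int p(\theta)e^{-\zeta z}d\theta$ is entire and of exponential type. If it had no zero, Hadamard's factorization theorem would make $\log\ell$ affine. Then $z$ would have zero variance under $p$, which is impossible because $p$ is a density and $v\ne0$.

So $\ell$ has a zero, and this zero is not real since $\ell>0$ on $\mathbb R$. As $k\to\infty$, $m_k(\zeta/k)\to\ell(\zeta)$ uniformly on compact sets. By Hurwitz's theorem, $m_k$ has a non-real zero $\zeta_*$ for all large $k$. Fix such a $k$, which depends only on $p$ and $v$.

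*Step 2: the zero forces an error.* Let $B$ be the supremum in the statement. Define
$$
\phi(\theta)=c_*(1+\zeta_*z)^k,
$$
with $c_*>0$ chosen so that $|\phi|\le1$ on $\Theta$. By Lemma 7, the function
$$
F(\zeta)=m_k(\zeta)\,\mathbb E_1\{\phi(\tilde\theta)\Lambda_{w(\zeta)}\}-\int_\Theta\frac{p(\theta)\phi(\theta)}{(1+\zeta z)^k}\,d\theta
$$
is holomorphic on $\mathcal G$. Fix a bounded Jordan domain $\mathcal G'$ that contains $[1,2]$ and $\zeta_*$ and whose closure lies in $\mathcal G$. Then:

- $|F(\zeta_*)|=c_*$, because $m_k(\zeta_*)=0$.
- $|F|\le C^N$ on the closure of $\mathcal G'$, by Lemma 7.
- $|F|\le2B$ on $[1,2]$. Indeed, there $F=m_k\{\mathbb E_{w(\zeta)}\phi(\tilde\theta)-\int\phi\,\pi_{w(\zeta)}\}$ and $m_k\le1$. The bound $2B$ on the difference extends by continuity from positive weights to $w(\zeta)$.

Let $\mu\in(0,1)$ be the harmonic measure of $[1,2]$ in $\mathcal G'\setminus[1,2]$, seen from $\zeta_*$. The two-constants theorem (Ransford, 1995, Section 4.3) bounds $\log|F(\zeta_*)|$ by the average of the logarithms of the two boundary bounds, with weights $\mu$ and $1-\mu$. Thus
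$$
c_*\le(2B)^\mu\,C^{N(1-\mu)}.
$$
The constants $c_*$, $\mu$ and $C$ depend neither on $N$ nor on the procedure. Hence $B\ge e^{-C'N}$ for all $N\ge1$, with $C'=C'(p,v,\mathcal S,D)$. $\square$
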